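# Quantum estimation of Shannon entropy: a short proof and a corrected tight bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin and Jeong state that estimating the Shannon entropy of a distribution on $n$ symbols to additive error $\epsilon$ takes $\tilde\Theta(\sqrt n/\epsilon)$ queries to a quantum probability oracle. We prove their upper bound in half a page, using only Grover iterations and amplitude estimation. Their lower bound is false. We show that the true query complexity is $\Theta(\sqrt{n/\epsilon}+(\log n)/\epsilon)$, with no hidden logarithmic factors.

## I. Introduction

The Shannon entropy $H(p)=-\sum_{k=1}^n p_k\ln p_k$ measures the unpredictability of a random source. In applications the distribution $p$ is usually unknown, and its entropy must be inferred by running the source. A quantum computer can run the source coherently and in reverse, which leads to the following model.

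**Definition 1 (Quantum probability oracle).** An oracle for $p$ is a unitary $O$ on a finite-dimensional space $\mathcal H$ with
$$\psi:=O|0\rangle=\sum_{k=1}^n\sqrt{p_k}\,|k\rangle|\phi_k\rangle$$
for unit vectors $|\phi_k\rangle$. A query is one use of $O$ or $O^\dagger$, possibly controlled. An estimator must succeed with probability at least $2/3$ on every oracle.

Ref. [1] takes the $|\phi_k\rangle$ to be orthogonal. Our algorithms do not need this condition, and our hard instances satisfy it.

Classically, error $\epsilon$ costs $\Theta\big(\frac{n}{\epsilon\log n}+\frac{\log^2n}{\epsilon^2}\big)$ samples [2]. Li and Wu [3] gave a quantum algorithm with $\tilde O(\sqrt n/\epsilon^2)$ queries. Gilyén and Li [4] reduced this to $\tilde O(\sqrt n/\epsilon^{1.5})$ by quantum singular value transformation (QSVT). Shin and Jeong [1] reached $\tilde O(\sqrt n/\epsilon)$ by adding singular value separation and amplitude amplification. Chen et al. [5] recovered that bound in a multi-level framework. Both proofs sort the probabilities coherently by size and apply a polynomial approximation at each scale.

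For lower bounds, Bun, Kothari and Thaler [6] proved $\tilde\Omega(\sqrt n)$ at constant error. Chen, Wang and Zhang [7] obtained $\Omega\big(\sqrt{n/(\epsilon\log n)}+(\log n)/\epsilon\big)$ from [2] and the lifting theorem of Tang, Wright and Zhandry. Ref. [1] claims $\Omega(\sqrt n/\epsilon)$, and its main theorem asserts that the complexity is $\tilde\Theta(\sqrt n/\epsilon)$.

**That theorem cannot be proved as stated, because its lower bound is false.** We give a short proof of its upper bound and replace the full statement by the following.

**Theorem 1 (Main Theorem).** *There is an absolute constant $\epsilon_0>0$ such that, for all $n\ge2$ and $0<\epsilon\le\epsilon_0$, the query complexity of estimating $H(p)$ to additive error $\epsilon$ is*
$$\Theta\left(\sqrt{\frac n\epsilon}+\frac{\log n}{\epsilon}\right).$$

This agrees with [1] when $n$ or $\epsilon$ is fixed. At $\epsilon=1/n$, however, the complexity is $\Theta(n\log n)$ rather than $\tilde\Theta(n^{3/2})$.

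| Reference | Complexity | Type | Method |
|---|---|---|---|
| [1], [5] | $\tilde O(\sqrt n/\epsilon)$ | Upper bound | Scale separation and QSVT |
| **Theorem 2** | $\tilde O(\sqrt n/\epsilon)$ | Upper bound | Fourier series |
| **Theorem 3** | $O(\sqrt{n/\epsilon}+(\log n)/\epsilon)$ | Upper bound | State conversion |
| [6] | $\tilde\Omega(\sqrt n)$ | Lower bound | Dual polynomials |
| [7] | $\Omega(\sqrt{n/(\epsilon\log n)}+(\log n)/\epsilon)$ | Lower bound | Sample-to-query lifting |
| **Theorem 4** | $\Omega(\sqrt{n/\epsilon}+(\log n)/\epsilon)$ | Lower bound | Exact moment matching |

*Table I. Query bounds for entropy estimation.*

Section II collects the tools. Section III proves the two upper bounds, independently of each other. Section IV locates the error in [1] and proves the correct lower bound. Theorem 1 is the combination of Theorems 3 and 4. Section V lists open problems, and the Appendix proves Lemmas 2–4.

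## II. Preliminaries

Write $\eta(a)=-a\ln a$ and $\Pi_k=|k\rangle\langle k|\otimes I$, so that $p_k=\|\Pi_k\psi\|^2$. Inner products are conjugate-linear in the first argument.

### A. Phase and amplitude estimation

**Lemma 1** ([8]). *Each of the following succeeds with probability at least $8/\pi^2$.*

*(a) Measuring $N^{-1/2}\sum_{j=0}^{N-1}e^{2\pi ij\varphi}|j\rangle$ in the Fourier basis gives $\varphi$ modulo 1 to within $1/N$.*

*(b) If a circuit accepts with probability $b$, then $O(R)$ uses of it and its inverse give $\tilde b$ with $|\sqrt{\tilde b}-\sqrt b|\le\pi/R$. In particular, $|\tilde b-b|\le2\pi\sqrt b/R+\pi^2/R^2$.*

### B. State conversion

The next lemma is a form of the adversary upper bound [9, 10]. The Appendix gives its short proof, which follows Belovs and Yolcu [11].

**Lemma 2.** *Let $\{O_x\}$ be a finite family of unitaries on $\mathcal H$, let $\psi_x=O_x|0\rangle$, and let $\tau_x$ be unit vectors in a finite-dimensional space. Let $C\ge1$. Suppose that, for some Hilbert space $\mathcal W$, there are $u_x\in\mathcal H\otimes\mathcal W$ and $v_x\in\mathcal W$ with $\|u_x\|\le C$, $\|v_x\|\le1$ and, for all $x,y$,*
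$$1-\langle\tau_x,\tau_y\rangle=A_{xy}+\overline{A_{yx}},\qquad A_{xy}:=\langle u_x,(\psi_x-\psi_y)\otimes v_y\rangle.\tag{1}$$
*Then one algorithm, making $O(C)$ queries to any $O_x$, prepares $\tau_x$ tensored with a fixed state, up to error $1/100$ in norm.*

### C. The Fourier series of entropy

**Lemma 3.** *Let $\kappa=2\ln2-\frac32$ and $c_m=\frac{2}{m^3-m}=\frac1{(m-1)m}-\frac1{m(m+1)}$. Then*
$$\eta(\sin^2\theta)=\kappa\sin^2\theta+\sum_{m\ge2}c_m\sin^2m\theta,\tag{2}$$
$$h(\theta):=\eta(\sin^2\theta)+\eta(\cos^2\theta)=2\ln2-1-\sum_{\ell\ge1}c_{2\ell}\cos4\ell\theta.\tag{3}$$

## III. Upper bound

Throughout this section, $n\ge2$ and $0<\epsilon\le1/2$.

### A. Entropy from Grover iterations

Each $\sin^2m\theta$ in (2) is the success probability of a Grover search. We can therefore estimate the series directly, without sorting the probabilities. We choose the symbol uniformly at random, as Gao, Xiong and Li [12] do for Tsallis entropy.

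**Theorem 2 (The upper bound of [1]).** *Let $K=\lceil\log_2(4\sqrt{n/\epsilon})\rceil$. Then $H(p)$ can be estimated to error $\epsilon$ with $O\big(\frac{\sqrt n}{\epsilon}K^2\log K\big)$ queries.*

*Proof.* Write $p_k=\sin^2\theta_k$. Summing (2) over $k$ and using $|\sin m\theta|\le m|\sin\theta|$ gives
$$H(p)=\kappa+n\sum_{m\ge2}c_mb_m,\qquad b_m:=\frac1n\sum_k\sin^2m\theta_k\le\frac{m^2}n.$$

The Grover operator $(2|\psi\rangle\langle\psi|-I)(I-2\Pi_k)$ rotates $\psi$ by $2\theta_k$. After $t$ iterations, a test for $\Pi_k$ accepts with probability $\sin^2((2t+1)\theta_k)$. A test for $I-|\psi\rangle\langle\psi|$ accepts with probability $\sin^2(2t\theta_k)$. Choosing $k$ uniformly thus gives an $O(m)$-query circuit that accepts with probability $b_m$.

Since $b_m\le1$, the terms with $m>2^K$ contribute at most $n4^{-K}\le\epsilon/16$, and we discard them. Split the other terms into the $K$ blocks $M<m\le2M$, where $M=1,2,4,\dots,2^{K-1}$.

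A block has weight $w=\sum_{M<m\le2M}c_m\le M^{-2}$. Choose $m$ in the block with probability $c_m/w$ and run its circuit. This accepts with some probability $b\le4M^2/n$, and the block contributes exactly $nwb$ to $H(p)$. Lemma 1(b) with $R=\lceil30K\sqrt n/(M\epsilon)\rceil$ estimates this contribution with error at most
$$4\pi\frac{\sqrt n}{MR}+\pi^2\Big(\frac{\sqrt n}{MR}\Big)^2\le\frac\epsilon{2K}.$$
The cost is $O(MR)=O(K\sqrt n/\epsilon)$. Take the median of $O(\log K)$ runs for each block, so that all blocks succeed with probability at least $2/3$. Output $\kappa$ plus the sum of the medians. ∎

### B. Main algorithm

To reach the optimal bound, we prepare a state whose phase encodes $H(p)$, together with a second register that we later discard. That register uses Schoenberg's Gaussian embedding [13]. Its purpose is to let us solve (1) by Gaussian integration by parts, using the following lemma.

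**Lemma 4.** *For $a>0$, let $f_a(t)=ae^{-at}$ in the real space $L^2(0,\infty)$. There are vectors $\alpha_a,\beta_a$ of squared norm at most $5/a$ such that*
$$D(a,b):=\langle\alpha_a,f_a-f_b\rangle,\qquad F(a,b):=\langle\beta_a,f_a-f_b\rangle-1-\ln a$$
*satisfy*
$$(a-b)D(a,b)=\|f_a-f_b\|^2,\qquad(a-b)F(a,b)=\eta(a)-\eta(b).$$
*In particular, $D$ is antisymmetric and $F$ is symmetric.*

Set $L=2\ln n$, $N=\lceil2L/\epsilon\rceil$ and $r=2\pi N/L=O(1/\epsilon)$.

> **Algorithm 1.**
> 1. Use Lemma 2 with the vectors (4) below to prepare $N^{-1/2}\sum_je^{2\pi ijH(p)/L}|j\rangle$, in tensor product with a second register.
> 2. Measure the first register in the Fourier basis and read the phase as $\tilde\varphi\in[-\frac14,\frac34)$.
> 3. Output $L\tilde\varphi$.

**Theorem 3 (Upper bound).** *Algorithm 1 estimates $H(p)$ to error $\epsilon$ with $O(\sqrt{n/\epsilon}+(\log n)/\epsilon)$ queries.*

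*Proof.* First consider a finite family of oracles $O_x$ whose probabilities are all positive. Write $p$ and $q$ for the distributions of $O_x$ and $O_y$.

*The vectors.* Let $V$ be the span of $f_a,\alpha_a,\beta_a$ over the finitely many probabilities $a$ that occur. Take the following independent random variables:

- standard Gaussian vectors $g_1,\dots,g_n$ in $V$;
- $s$, uniform on $[0,1]$;
- $j$, uniform on $\{0,\dots,N-1\}$.

Let $\mathcal W$ be the complex $L^2$ space of these variables. Put $\omega=2\pi j/L\in[0,r]$ and
$$G_x=\sqrt r\sum_k\langle g_k,f_{p_k}\rangle,$$
$$Y_{x,k}=i\sqrt r\,\langle g_k,\alpha_{p_k}\rangle-\frac{2\omega}{\sqrt r}\langle g_k,\beta_{p_k}\rangle-2is\omega(1+\ln p_k).$$
Define
$$\tau_x=e^{i\omega H(p)}e^{iG_x},\qquad v_x=e^{is^2\omega H(p)}e^{isG_x},\qquad u_x=\sum_k\Pi_k\psi_x\otimes\overline{Y_{x,k}}\,v_x.\tag{4}$$
The first factor of $\tau_x$ depends only on $j$, and the second only on the $g_k$. Thus $\tau_x$ is a product state in $\mathbb C^N\otimes\operatorname{span}_x\{e^{iG_x}\}$, of the form required in step 1.

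*The identity (1).* Fix $x,y$ and put $B_k=\frac r2D(p_k,q_k)+i\omega F(p_k,q_k)$. By Lemma 4,
$$Z:=\sum_k(p_k-q_k)B_k=\frac r2\sum_k\|f_{p_k}-f_{q_k}\|^2+i\omega\big(H(p)-H(q)\big).$$
A standard Gaussian vector $g$ satisfies
$$\mathbb E\,e^{-i\langle g,\delta\rangle}=e^{-\|\delta\|^2/2},\qquad\mathbb E\big[\langle g,\gamma\rangle e^{-i\langle g,\delta\rangle}\big]=-i\langle\gamma,\delta\rangle e^{-\|\delta\|^2/2}.$$
Apply these formulas to each $g_k$ with $\delta=s\sqrt r(f_{p_k}-f_{q_k})$. They give
$$\mathbb E_g[\overline{v_x}v_y]=e^{-s^2Z},\qquad\mathbb E_g[Y_{x,k}\overline{v_x}v_y]=2sB_ke^{-s^2Z}.$$
Hence
$$A_{xy}=\mathbb E_{j,s}\Big[2se^{-s^2Z}\sum_k\big(p_k-\langle\psi_x,\Pi_k\psi_y\rangle\big)B_k\Big].$$
Exchanging $x$ and $y$ replaces $Z$ by $\overline Z$ and $B_k$ by $-\overline{B_k}$, so
$$\overline{A_{yx}}=\mathbb E_{j,s}\Big[2se^{-s^2Z}\sum_k\big(\langle\psi_x,\Pi_k\psi_y\rangle-q_k\big)B_k\Big].$$
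The inner products cancel in the sum, which leaves
$$A_{xy}+\overline{A_{yx}}=\mathbb E_j\int_0^12sZe^{-s^2Z}\,ds=1-\mathbb E_je^{-Z}=1-\langle\tau_x,\tau_y\rangle.$$

*The cost.* We have $|v_x|=1$ pointwise. The vectors $\Pi_k\psi_x$ are orthogonal, so Lemma 4 and $\omega\le r$ give
$$\|u_x\|^2=\sum_kp_k\,\mathbb E|Y_{x,k}|^2=O\Big(\sum_kp_k\Big[\frac r{p_k}+r^2(1+\ln^2p_k)\Big]\Big)=O(nr+r^2\ln^2n).$$
For the last step, terms with $p_k\ge n^{-2}$ have $\ln^2p_k\le4\ln^2n$, and the others have $p_k\ln^2p_k=O(\sqrt{p_k})=O(1/n)$.

Lemma 2 therefore performs step 1 with $T=O(\sqrt{n/\epsilon}+(\log n)/\epsilon)$ queries. We have $H(p)/L\in[0,\frac12]$ and $N>4$. By Lemma 1(a), the output has error at most $L/N\le\epsilon/2$ with probability at least $8/\pi^2-0.02>3/4$.

*All oracles.* The bound $T$ does not depend on the finite family. Unitaries with all $p_k>0$ are dense in the compact unitary group of $\mathcal H$, so we may take the family to be a $\zeta$-net in operator norm. Replacing any oracle by its nearest net point moves the final state by at most $T\zeta$. For small enough $\zeta$, this changes output probabilities by less than $1/12$. By uniform continuity, it also changes the entropy by at most $\epsilon/2$. ∎

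## IV. Lower bound

### A. Why $\Omega(\sqrt n/\epsilon)$ fails

The proof in [1] encodes frequencies $\nu_k=O(1/\epsilon)$ as Hamming weights, with $\sum_k\nu_k=tn$ for a constant $t$. It then multiplies the cost of reading one frequency by the lower bound of [6]. But that bound concerns queries to a *list of samples*, and it does not hold for queries to the *frequencies*. Indeed, the entropy equals $\ln(tn)-\frac1{tn}\sum_k\nu_k\ln\nu_k$. Sampling random $k$ estimates this average to constant error with $\mathrm{poly}(1/\epsilon)$ queries, for every $n$.

Theorem 3 shows that the proof cannot be repaired. Here is an independent check, using the learn-then-linearize idea that [12] applies to Tsallis entropy.

Put $\delta=\frac1{10}\sqrt{\epsilon/n}$. By Lemma 1(b) and medians, $\tilde O(n/\delta)$ queries estimate every $\sqrt{p_k}$ to within $\delta$ with high probability. Add $2\delta$ to each estimate and square it. The resulting numbers $q_k$ satisfy $\delta\le\sqrt{q_k}-\sqrt{p_k}\le3\delta$. From $1-1/a\le\ln a\le a-1$ we get
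$$0\le p_k\ln(p_k/q_k)+q_k-p_k\le(q_k-p_k)^2/q_k\le36\delta^2.$$
So $H(p)$ is within $0.36\epsilon$ of $\sum_kp_k\ln(1/q_k)+\sum_kq_k-1$. The first sum is the mean of a known function of magnitude $O(\log(n/\epsilon))$. Lemma 1(b) estimates it to error $\epsilon/2$ with $\tilde O(1/\epsilon)$ queries. At $\epsilon=n^{-3}$ the total cost is $\tilde O(n^3)$, whereas $\sqrt n/\epsilon=n^{3.5}$.

### B. The matching bound

We combine the polynomial method [14] with moment matching, the classical technique of [2]. Independent angles with matched moments are also used for quantum junta testing in [15]; see also [16]. Working in spherical coordinates lets us match the moments exactly while keeping $p$ normalized.

**Theorem 4 (Lower bound).** *For $n\ge2$ and $0<\epsilon\le\epsilon_0$, every estimator with error $\epsilon$ makes $T=\Omega(\sqrt{n/\epsilon}+(\log n)/\epsilon)$ queries.*

*Proof.* For a unit vector $z\in\mathbb R^n$, let $\psi_z=\sum_kz_k|k\rangle|k\rangle$, with $|0\rangle$ orthogonal to every $|k\rangle|k\rangle$. The reflection
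$$O_z=I-(|0\rangle-\psi_z)(|0\rangle-\psi_z)^\dagger$$
is an oracle for $p_k=z_k^2$.

*The term $(\log n)/\epsilon$.* We use the standard hybrid argument. Take $z_1=\cos\theta$ and $z_k=\sin\theta/\sqrt{n-1}$ for $k>1$. On $[\pi/12,\pi/6]$,
$$\frac{dH}{d\theta}=\sin2\theta\,\ln\big((n-1)\cot^2\theta\big)\ge\tfrac12\ln n.$$
Two angles in this interval at distance $6\epsilon/\ln n$ give entropies at least $3\epsilon$ apart, so the estimator distinguishes them. Their oracles differ by $O(\epsilon/\ln n)$ in norm, so the final states differ by $O(T\epsilon/\ln n)$. Hence $T=\Omega((\log n)/\epsilon)$.

If $\epsilon<1/n$, then $\sqrt{n/\epsilon}<1/\epsilon$ and we are done. Assume from now on that $1/n\le\epsilon\le\epsilon_0$. In particular, $n\ge1/\epsilon_0$ is large.

*Two priors.* Let $J$ be the probability density proportional to $(\sin t/t)^6$, a Jackson kernel. Its characteristic function $\hat J$ is proportional to the sixfold convolution of $\mathbf 1_{[-1,1]}$. Thus $\hat J$ is even, continuous and nonnegative, and it vanishes outside $(-6,6)$. It follows that
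$$\mu_\pm(t)=J(t)(1\pm\cos8t)$$
are probability densities. Their second and fourth moments are at most a constant $C_0$, and
$$\hat\mu_+(\xi)-\hat\mu_-(\xi)=\hat J(|\xi|-8).\tag{5}$$
This difference is zero for $|\xi|\le2$.

Fix an integer $M$ with $\sqrt{2C_0n}\le M\le n$. Draw $t_1,\dots,t_{n-1}$ independently, either all from $\mu_+$ or all from $\mu_-$. Set $\theta_k=t_k/M$ and
$$z_k=\sin\theta_k\prod_{j<k}\cos\theta_j\quad(k<n),\qquad z_n=\prod_{j<n}\cos\theta_j.$$
The entries of $O_z$ are quadratic in $z$. So the probability of any output event is a trigonometric polynomial of degree at most $4T$ in each $\theta_k$. By (5) and independence, **if $T\le M/2$, the output has the same distribution under both priors.**

*The mean entropies differ.* The chain rule gives
$$H=\sum_{k<n}h(\theta_k)\prod_{j<k}\cos^2\theta_j.\tag{6}$$
By (5), $\rho=\mathbb E\cos^2\theta_1$ is the same under both priors, and $\rho\ge1-C_0/M^2\ge1-\frac1{2n}$. By (3) and (5),
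$$\mathbb E_-h(\theta_1)-\mathbb E_+h(\theta_1)=\sum_{\ell\ge1}c_{2\ell}\,\hat J(4\ell/M-8)=\Omega(M^{-2}).$$
Indeed, every term is nonnegative. Since $\hat J$ is continuous and $\hat J(0)=1$, there are $\Omega(M)$ indices $\ell\in[2M,3M]$ whose terms are $\Omega(M^{-3})$. As $\sum_{k<n}\rho^{k-1}\ge n/4$, equation (6) yields
$$\Delta:=\mathbb E_-H-\mathbb E_+H\ge cn/M^2$$
for an absolute constant $c\in(0,1]$.

*The entropies concentrate.* Let $H_k$ be the value of $H$ when $\theta_k$ is replaced by $0$, and put $y=\sin^2\theta_k\le t_k^2/M^2$. By (6),
$$H-H_k=\big(h(\theta_k)-yH'\big)\prod_{j<k}\cos^2\theta_j,$$
where $H'\in[0,\ln n]$ is the entropy defined by the later angles. The inequality $\ln a\le a-1$ gives $\eta(y)\le y\ln M^2+M^{-2}-y$ and $\eta(1-y)\le y$. Since $M\le n$, we obtain
$$|H-H_k|\le M^{-2}(1+2t_k^2\ln n).$$
The Efron–Stein inequality [17] states that a function $H$ of independent variables satisfies $\operatorname{Var}H\le\sum_k\mathbb E(H-H_k)^2$ whenever $H_k$ does not depend on the $k$th variable. Under either prior, therefore,
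$$\operatorname{Var}H=O(n\ln^2n/M^4)=O(\Delta^2\ln^2n/n).$$
As $n$ is large, Chebyshev's inequality puts $H$ within $\Delta/4$ of its mean with probability at least $0.9$.

*Conclusion.* Take $M=\lfloor\sqrt{cn/(8\epsilon)}\rfloor$. For small enough $\epsilon_0$ this lies in the permitted range, and $\Delta\ge8\epsilon$. The output then exceeds $(\mathbb E_+H+\mathbb E_-H)/2$ with probability at least $0.6$ under $\mu_-$, and at most $0.4$ under $\mu_+$. The two output distributions differ, so $T>M/2=\Omega(\sqrt{n/\epsilon})$. ∎

## V. Discussion

The upper bound of [1] follows from one Fourier series and amplitude estimation. It exceeds the true complexity by a factor of about $\min\{\epsilon^{-1/2},\sqrt n\}$. Three questions remain.

- Theorem 2 uses explicit circuits, but Lemma 2 specifies its unitary only through a Gram matrix. Can Theorem 3 be achieved with a comparable number of gates?
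- Do analogues of Lemma 4 give optimal bounds for the Rényi, Tsallis or von Neumann entropy?
- Does Theorem 4 hold without logarithmic loss when the input is a list of samples, as in [6]?

## Appendix: Proofs of the lemmas

### 1. Proof of Lemma 2

The family is finite, so we may assume that $\mathcal W$ is finite-dimensional. Replace $u_x$ by $u_x/\sqrt C$ and $v_x$ by $\sqrt C\,v_x$, which preserves (1). Write $O_x$ for $O_x\otimes I$ and set
$$w_x^\pm=\frac{O_x^\dagger u_x\pm|0\rangle\otimes v_x}{\sqrt2},\qquad w_x=w_x^+\oplus O_xw_x^-,\qquad Q_x=O_x\oplus O_x^\dagger.$$
Then $\|w_x\|^2\le2C$. With $P=I-O_x^\dagger O_y$,
$$\begin{aligned}\langle w_x,w_y\rangle-\langle Q_xw_x,Q_yw_y\rangle&=\langle w_x^+,Pw_y^+\rangle-\langle w_x^-,Pw_y^-\rangle\\&=\langle O_x^\dagger u_x,P(|0\rangle\otimes v_y)\rangle+\langle|0\rangle\otimes v_x,PO_y^\dagger u_y\rangle\\&=A_{xy}+\overline{A_{yx}}.\end{aligned}$$
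Fix a unit vector $e$ in the space containing the $\tau_x$. By (1), the families $e\oplus Q_xw_x$ and $\tau_x\oplus w_x$ have the same Gram matrix. Hence one unitary $S$, independent of $x$, maps the first family to the second.

Start in the direct sum $T^{-1/2}(e,\dots,e;0)$, with $T$ copies of $e$. In round $t=1,\dots,T$, apply $Q_x$ to the last summand, and then apply $S$ to the $t$th and last summands. Each round costs two controlled queries. The resulting circuit maps
$$T^{-1/2}(e,\dots,e;w_x)\longmapsto T^{-1/2}(\tau_x,\dots,\tau_x;w_x).$$
By unitarity, the actual final state is within $2\sqrt{2C/T}$ of $T^{-1/2}(\tau_x,\dots,\tau_x;0)$. This vector is $\tau_x$ tensored with a uniform superposition. Take $T=\lceil80000\,C\rceil$. ∎

### 2. Proof of Lemma 3

For $\sin\theta\ne0$, multiply the classical series $-\ln\sin^2\theta=2\ln2+2\sum_{m\ge1}\frac{\cos2m\theta}m$ by $\sin^2\theta=\frac12(1-\cos2\theta)$. For $m\ge2$, the coefficient of $\cos2m\theta$ is $\frac1m-\frac1{2(m-1)}-\frac1{2(m+1)}=-\frac{c_m}2$. Thus
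$$\eta(\sin^2\theta)=\ln2-\frac12-\frac\kappa2\cos2\theta-\sum_{m\ge2}\frac{c_m}2\cos2m\theta,$$
and this extends to all $\theta$ by continuity. Since $\sum_{m\ge2}c_m=\frac12$, it is equivalent to (2). Adding the same identity at $\theta+\pi/2$ cancels the odd $m$ and gives (3). ∎

### 3. Proof of Lemma 4

Take
$$\alpha_a(t)=e^{-at},\qquad\beta_a(t)=\int_0^\infty\frac{e^{-\lambda t}}{a+\lambda}\,d\lambda.$$
Then $\|\alpha_a\|^2=\frac1{2a}$ and $D(a,b)=\frac12-\frac b{a+b}$. Also,
$$\|f_a-f_b\|^2=\frac{a+b}2-\frac{2ab}{a+b}=(a-b)D(a,b).$$
By Tonelli's theorem and $\lambda+\lambda'\ge2\sqrt{\lambda\lambda'}$,
$$\|\beta_a\|^2=\int_0^\infty\!\!\int_0^\infty\frac{d\lambda\,d\lambda'}{(a+\lambda)(a+\lambda')(\lambda+\lambda')}\le\frac12\Big(\int_0^\infty\frac{d\lambda}{(a+\lambda)\sqrt\lambda}\Big)^2=\frac{\pi^2}{2a}.$$
Finally, $\langle\beta_a,f_b\rangle=\int_0^\infty\frac{b\,d\lambda}{(a+\lambda)(b+\lambda)}$. This equals $1$ if $a=b$, and $\frac{b\ln(a/b)}{a-b}$ otherwise. Hence
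$$(a-b)F(a,b)=-(a-b)\ln a-b\ln(a/b)=\eta(a)-\eta(b).\qquad∎$$
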